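# Conformal Selection for Hierarchical Streams with Adaptive Arrivals: A Sharp Inequality and the Optimal Power

Claude

*Autonomous unpublished manuscript*

## Abstract

In many screening campaigns, the source of the next candidate is chosen after looking at the data already collected. The online hierarchical selection method of Sun, Yu, Ming and Jing (2026) excludes this: its false discovery rate (FDR) guarantee needs exchangeable groups and an arrival order independent of the data. We determine what can be achieved when both requirements are dropped. We first develop *Arrival-Robust Hierarchical Selection* (ARHS). It controls the FDR at all stopping times, for arbitrary group distributions and any predictable arrival rule, and it still pools calibration information across groups. Its validity rests on a sharp stochastic majorization inequality. We then prove matching lower bounds for all procedures without feedback. Suppose that each group has $m$ calibration observations, the score separates signals from nulls in all but $D$ groups, and a long stream with signal rate $\pi$ is spread over $G$ of the other groups. For large $D$ and a small FDR level $\alpha\ge 1/m$, the minimax power is $\min\{1,\alpha\pi m/\omega(D/G)\}+o(1)$, where $\omega(\rho)=\rho/e$ for $\rho\le e$ and $\omega(\rho)=\log\rho$ otherwise.

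## 1 Introduction

Screening tasks often draw candidates from several populations and select among them before their outcomes are measured. The choice of population is often guided by earlier data:

- In *multi-center studies*, recruitment moves toward sites whose pilot data look promising.
- In *drug screening*, more compounds are proposed for targets on which the predictor has made few mistakes.
- In *monitoring networks*, stations that have triggered alerts are sampled more often.

Such choices favor groups whose calibration samples happen to look good, so errors in the stream can be more frequent than calibration suggests.

Conformal selection (Jin and Candès, 2023) turns a black-box score into selections with FDR control. It has been extended to streams (Xu and Ramdas, 2024; Liu et al., 2026) and to hierarchical data (Lee and Ren, 2025). The closest work is Sun et al. (2026), who combine the two settings. Their Online Hierarchical Selection (OHS) averages a within-group and a between-group e-value and applies online e-BH (Fischer et al., 2026). Its guarantee assumes exchangeable groups and a *content-free* arrival order, meaning one that is independent of all observations.

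Related methods do not cover adaptive arrivals. Hierarchical conformal prediction treats the test group as exchangeable with the others (Lee et al., 2023; Mallick et al., 2026). Bhattacharyya and Barber (2024) pool arbitrary groups, but their test proportions cannot be chosen from the calibration scores. Fannjiang et al. (2022) allow a data-dependent test distribution when the rule producing it is known. There are also confidence bounds for selected parameters (Zrnic and Fithian, 2024) and for the largest probability of an unseen event (Painsky, 2022; Colombi et al., 2026). To our knowledge, no earlier work identifies how much pooling survives an unknown adaptive arrival rule.

We answer this question with a procedure and a lower bound. The procedure, ARHS, gives each group at most a fraction $1/G$ of the testing budget. It admits a candidate whose score is below the calibration cutoff of its own group and of all but $D$ groups. With rank-one cutoffs, such a candidate receives evidence at least $m/h$, where

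$$
h=h(G,D)=\sum_{d=1}^{D+1}\frac1{\max\{d,G\}}. \tag{1}
$$

This constant does not depend on the number of groups. It equals $(D+1)/G$ when $D<G$, and it is asymptotic to $\log(D/G)$ when $D/G\to\infty$.

Our theory has three parts. First, we prove a sharp majorization inequality for independent, non-identically distributed cutoffs, which gives FDR control with the constant (1). Second, we show that on a natural benchmark no valid procedure can improve the signal rate that ARHS requires by more than a universal factor. Third, we find the asymptotically optimal power, including its constant. The optimal effective calibration size is $eGm/D$ for $D\le eG$ and $m/\log(D/G)$ for $D\ge eG$.

Section 2 gives the model and shows that OHS fails in it. Section 3 develops ARHS, and Section 4 determines the optimal power. Section 5 treats unequal calibration sizes and budgets, and Section 6 discusses limitations. Proofs are in the appendices.

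## 2 Problem Setup

There are $K$ groups, each with $m$ labeled calibration observations. At time $t\ge1$ we observe a group label $L_t\in[K]$ and features $X_t$, but not the response $Y_t$. For a given threshold function $c$, let $\theta_t=\mathbf 1\{Y_t\ge c(X_t)\}$. Observations with $\theta=1$ are *signals*, and the others are *nulls*. A fixed real-valued score $V_t=V(X_t)$ is small for promising candidates. For a selected set $\mathcal R_t\subseteq[t]$, write

$$
\mathrm{FDP}(t)=\frac{\sum_{i\in\mathcal R_t}(1-\theta_i)}{|\mathcal R_t|\vee1},\qquad \mathrm{FDR}(t)=\mathbb E[\mathrm{FDP}(t)].
$$

### 2.1 Adaptive Hierarchical Streams

**Assumption A (Within-group sampling).** The groups have arbitrary, possibly random, laws $P_1,\dots,P_K$. Given these laws, the calibration observations are independent, and those of group $k$ have law $P_k$.

**Assumption B (Predictable arrivals).** There is a filtration $(\mathcal F_t)$ such that $\mathcal F_0$ contains the laws and the calibration data. The label $L_t$ is $\mathcal F_{t-1}$-measurable. The pair $(X_t,Y_t)$ is $\mathcal F_t$-measurable and has law $P_{L_t}$ given $\mathcal F_{t-1}$.

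The arrival rule may use the calibration data, all earlier candidates and decisions, and side knowledge of the laws. The analyst does not know the rule. No relation between the groups is assumed. Within groups, conditionally independent sampling is somewhat stronger than the finite exchangeability of Sun et al. (2026). By de Finetti's theorem, the two agree for infinitely extendable groups.

### 2.2 Failure of Existing Evidence

Suppose that all observations are null and OHS uses rank-one cutoffs without centering. Its within-group e-value $E_{t,w}$ equals $m+1$ if the candidate scores below every calibration observation of its group. Its between-group e-value $E_{t,b}$ equals $K$ if the candidate scores below one sampled observation from each other group. Each is zero otherwise. OHS applies online e-BH, with spending weights $\gamma_t$, to $a_tE_{t,w}+(1-a_t)E_{t,b}$.

**Proposition 2.1 (Failure of OHS).** Let $K\ge2$, and allow $L_1$ to depend on the calibration scores.

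1. There are exchangeable groups for which OHS has $\mathrm{FDR}(1)=1$ whenever $\alpha\gamma_1(1-a_1)K\ge1$.
2. Even for i.i.d. data, $\mathbb E[(1-\theta_1)E_{1,w}]$ can tend to $\sum_{j=1}^K1/j$ as $m\to\infty$.

The main simulation of Sun et al. (2026) uses $K=400$, $a_1=1/9$ and $\gamma_1=0.05$. At $\alpha=0.1$ the product in part 1 is $16/9$. Their arrival assumption is therefore essential for their procedure.

## 3 Methodology

Section 3.1 bounds the errors that calibration can leave undetected. Section 3.2 converts this bound into a selection rule.

### 3.1 A Majorization Inequality

**Cutoffs.** Fix a rank $r\in[m]$ and an integer $0\le D<K$. Let $C_k$ be the $r$-th smallest null calibration score of group $k$, with $C_k=\infty$ if the group has fewer than $r$ nulls. Let $\tau$ be the $(D+1)$-th smallest of $C_1,\dots,C_K$. A candidate from group $k$ *passes* if its score is below $C_k\wedge\tau$.

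**Hazards.** Condition on the laws. For $v\in(-\infty,\infty]$, define

$$
F_k(v)=P_k(\theta=0,\,V<v),\qquad \psi(u)=-\log\mathbb P\{\mathrm{Bin}(m,u)<r\}.
$$

Then $\Lambda_k(v):=\psi(F_k(v))=-\log\mathbb P(C_k\ge v)$. Put $\Lambda_k^*=\Lambda_k(C_k\wedge\tau)$. Given the calibration data, a new observation from group $k$ is a passing null with probability $\psi^{-1}(\Lambda_k^*)$.

An arrival rule can favor the groups with the largest $\Lambda_k^*$. We therefore study $\mathrm{top}_j(\Lambda^*)$, the sum of the $j$ largest coordinates of $\Lambda^*$. For random vectors, $U\le_{\rm st}U'$ means that $\mathbb E\Phi(U)\le\mathbb E\Phi(U')$ for every bounded, continuous, coordinatewise nondecreasing $\Phi$.

**Theorem 3.1 (Stochastic majorization).** Let $\xi=(\xi_1,\dots,\xi_{D+1},0,\dots,0)\in\mathbb R^K$, where the $\xi_i$ are independent standard exponentials. Under Assumption A,

$$
\bigl(\mathrm{top}_j(\Lambda^*)\bigr)_{j\le K}\ \le_{\rm st}\ \bigl(\mathrm{top}_j(\xi)\bigr)_{j\le K}.
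$$

In particular, $\mathbb E[\mathrm{top}_G(\Lambda^*)]\le G\,h(G,D)$ for every $G\in[K]$. Both bounds are equalities if all observations are null and the scores of group $k$ are uniform on $(k-1,k)$.

For continuous, finite cutoffs, the coordinate $j=K$ is a form of the total-time-on-test identity of Epstein and Sobel (1953). The theorem also controls how unevenly this total can be divided among the groups. The ordering is stochastic weak majorization (Marshall et al., 2011, Chapter 11), and the proof uses an interchange argument of the kind familiar from stochastic scheduling.

### 3.2 Arrival-Robust Hierarchical Selection

**Evidence.** Fix $G\in[K]$. With $h$ as in (1), let $\mu=\psi^{-1}(h)$, so that $\mathbb P\{\mathrm{Bin}(m,\mu)<r\}=e^{-h}$. Define

$$
E_t=\mu^{-1}\,\mathbf 1\{V_t<C_{L_t}\wedge\tau\}. \tag{2}
$$

For $r=1$ we have $\mu=1-e^{-h/m}\le h/m$.

**Capped spending.** Given deterministic weights $\gamma_t\ge0$ with $\sum_t\gamma_t\le1$, set

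$$
\widetilde\gamma_t=\min\Bigl\{\gamma_t,\ \frac1G-\sum_{i<t:\,L_i=L_t}\widetilde\gamma_i\Bigr\}. \tag{3}
$$

**Selection.** We apply online e-BH with these predictable weights:

$$
k_t^*=\max\Bigl\{k\ge0:\sum_{i\le t}\mathbf 1\{\alpha k\widetilde\gamma_iE_i\ge1\}\ge k\Bigr\},\qquad
\mathcal R_t=\{i\le t:\alpha k_t^*\widetilde\gamma_iE_i\ge1\}. \tag{4}
$$

> **Algorithm 1: Arrival-robust hierarchical selection (ARHS)**
>
> **Require:** Calibration data, score $V$, level $\alpha$, integers $r,G,D$, and weights $(\gamma_t)$.
>
> 1. Compute $C_1,\dots,C_K$, $\tau$ and $\mu$.
> 2. For $t=1,2,\dots$, observe $(X_t,L_t)$, compute (2) and (3), and report (4).
>
> **Ensure:** Nested selection sets $\mathcal R_1\subseteq\mathcal R_2\subseteq\cdots$.

**Theorem 3.2 (Validity under adaptive arrivals).** Under Assumptions A and B, for every $\alpha>0$,

$$
\mathbb E\Bigl[\sum_{t\ge1}\widetilde\gamma_tE_t(1-\theta_t)\Bigr]\le1, \tag{5}
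$$

and consequently $\mathbb E[\sup_t\mathrm{FDP}(t)]\le\alpha$.

The constant $h$ in (5) is sharp in the following sense. Let $r=1$ and $\gamma_t=1/T$ for $t\le T$, where $G$ divides $T$. Then the supremum of the left side of (5) over laws and arrival rules tends to one as $m\to\infty$.

An individual $E_t$ need not be an e-value. Only the weighted sum (5) is controlled, as with compound e-values (Wang and Ramdas, 2022; Ignatiadis et al., 2024). This is why pooling remains possible when the groups are unrelated.

**Remark 3.3 (Choice of parameters).** Increasing $G$ raises the evidence but requires a more dispersed stream to use the full budget. Increasing $D$ relaxes the cutoff and lowers the evidence. At $D=K-1$ only the within-group cutoff remains. For $m=50$, the values of $m/h$ are:

| | $D=0$ | $D=9$ | $D=399$ |
|---|---|---|---|
| $G=1$ | 50 | 17.1 | 7.6 |
| $G=20$ | 1000 | 100 | 12.6 |
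| $G=100$ | 5000 | 500 | 21.0 |

The evidence of OHS is at most $\max\{m+1,K\}$. Its cutoffs differ from ours, so the table does not imply that ARHS always selects more.

**Remark 3.4 (Immediate decisions).** The FDR guarantee also holds for the e-LOND rule of Xu and Ramdas (2024), which selects $t$ on arrival if $\alpha\widetilde\gamma_tE_t(1+|\mathcal R_{t-1}|)\ge1$.

## 4 Lower Bounds and Optimal Power

### 4.1 A Benchmark

Take real features, $V(x)=x$ and $Y=\theta$. Call an observation *flagged* if $X<0$. Call a group *sound* if it produces flagged nulls with probability zero. Throughout this section, $K\ge G+D$, $\alpha m\ge1$, $\pi\in(0,1]$, and the horizon $T$ is a multiple of $G$.

A *benchmark instance* consists of deterministic laws and a set $A$ of $G$ groups such that:

- all unflagged observations are null, and at most $D$ groups are unsound;
- every group in $A$ is sound, and $G^{-1}\sum_{k\in A}P_k(X<0)\ge\pi$;
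- the stream cycles through $A$ in increasing order of labels.

Selecting exactly the flagged candidates would find every signal without error. The difficulty lies in certifying that this is safe.

A *procedure* is any randomized map from the calibration data and $(L_t,X_t)_{t\le T}$ to a set $\mathcal R_T$. It is *arrival-robust* if $\mathrm{FDR}(T)\le\alpha$ whenever Assumptions A and B hold. Define the minimax power

$$
\mathcal P^*=\sup_{\text{arrival-robust procedures}}\ \inf_{\text{benchmark instances}}\ \mathbb E\left[\frac{\sum_{t\in\mathcal R_T}\theta_t}{1\vee\sum_{t\le T}\theta_t}\right].
$$

The competing procedures need not use ranks or e-values. They may know $G$, $D$ and $\pi$, and they may wait until time $T$.

### 4.2 Main Results

**Theorem 4.1 (Finite-sample bounds).** Let $\lambda=\alpha\pi m/h(G,D)$. For every $\varepsilon\in(0,1)$,

$$
\min\{1,(1-\varepsilon)\lambda\}\Bigl(1-\frac1{\varepsilon^2\pi T}\Bigr)\ \le\ \mathcal P^*\ \le\ \alpha+100\,\lambda^{1/3}.
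$$

The left side is achieved by ARHS, with one initial coin flip if $(1-\varepsilon)\lambda<1$.

When $\pi T$ is large, ARHS has power near one once $\lambda$ exceeds one by a fixed margin. When $\lambda$ is small, no valid procedure does much better than selecting everyone with probability $\alpha$. Thus $m/h$ is the effective calibration size up to a universal factor. In particular, a stream confined to one group gains at most a constant factor from all the other groups.

To state the exact asymptotic answer, define

$$
\omega(\rho)=\begin{cases}\rho/e,&0<\rho\le e,\\ \log\rho,&\rho>e.\end{cases}
$$

**Theorem 4.2 (Optimal power).** Consider any sequence of problems with $D\to\infty$ and $\pi T\to\infty$. If $\alpha\to0$, then

$$
\mathcal P^*=\min\Bigl\{1,\ \frac{\alpha\pi m}{\omega(D/G)}\Bigr\}+o(1). \tag{6}
$$

If $D/G\to\infty$, then $\alpha$ need not tend to zero: $\mathcal P^*$ is at least the right side of (6) and exceeds it by at most $\alpha+o(1)$. In both cases the right side of (6) is achieved by an online procedure with $\mathbb E[\sup_t\mathrm{FDP}(t)]\le\alpha$.

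Neither $K$ nor $T$ appears in (6). For $D<eG$, the effective calibration size $eGm/D$ exceeds that of a single group, although the groups are unrelated and the arrivals may be adversarial.

For $D>eG$, the effective size is $m/\log(D/G)$, and this loss is caused by adaptivity. Indeed, for a schedule fixed in advance, $(m+1)\mathbf 1\{V_t<C_{L_t}\}$ with $r=1$ is an e-value. It gives power $\min\{1,\alpha\pi m\}-o(1)$ for every $D$.

As $D\to\infty$ we have $h\le(e+o(1))\,\omega(D/G)$, and $h/\omega\to1$ when $D/G\to\infty$. So ARHS is asymptotically within a factor $e$ of the optimal effective size, and it attains that size when $D/G\to\infty$. For bounded $D/G$ we close the gap with an extra test based on the numbers of groups having one, two, or more flagged nulls. This test borrows ideas from the estimation of unseen species (Good, 1953; Wu and Yang, 2019).

**Remark 4.3 (Weaker adversaries).** The upper bounds on $\mathcal P^*$ remain true if FDR control is required only for exchangeable groups, and only for arrival rules that use nothing but the calibration data and independent coins. Restoring between-group exchangeability therefore does not change (6).

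## 5 Extensions

The calibration sizes and budget caps need not be equal. Let $r=1$, and let group $k$ have a fixed calibration size $m_k$. Choose caps $w_1\ge\dots\ge w_K\ge0$ with $w_1>0$. Allow any nonnegative predictable weights $\widetilde\gamma_t$ whose total over the $j$-th distinct group visited is at most $w_j$. Set

$$
E_t=\frac{m_{L_t}}{h_w}\mathbf 1\{V_t<C_{L_t}\wedge\tau\},\qquad h_w=\sum_{d=1}^{D+1}\frac{w_1+\dots+w_d}{d}.
$$

**Proposition 5.1 (Unequal sizes and caps).** Under Assumptions A and B, this evidence satisfies (5), and rule (4) satisfies $\mathbb E[\sup_t\mathrm{FDP}(t)]\le\alpha$.

A slowly decreasing sequence such as $w_j\propto1/j$ avoids committing to the number of groups that the stream will visit.

## 6 Discussion

Hierarchical conformal selection does not need exchangeable groups or content-free arrivals. Without them, the usable calibration size depends on how many groups share the stream and how many groups the score fails on. Theorem 4.2 gives this dependence exactly in the limit.

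The optimality results concern a benchmark with perfect separation in the visited groups and no response feedback. The validity results need no separation, but they fix the calibration sizes and $D$ in advance. The refinement for bounded $D/G$ serves to establish the optimal constant, and we have not assessed its practical value. Optimal power with feedback, and validity under adaptive allocation of the calibration sample, are not addressed here.

## A Proofs for Sections 2 and 3

### A.1 Proof of Proposition 2.1

Let all observations be null.

For part 1, assign the intervals $(0,1),\dots,(K-1,K)$ to the groups in uniformly random order, and draw each group's scores uniformly from its interval. Choose $L_1$ to be the group with the smallest calibration scores. Then $E_{1,b}=K$ almost surely, so under the stated condition the first candidate is selected.

For part 2, let all scores be uniform on $(0,1)$. The group minima have the form $1-e^{-\zeta_k/m}$ with independent standard exponentials $\zeta_k$. Choose the group with the largest minimum. By dominated convergence,

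$$
\mathbb E[E_{1,w}]=(m+1)\,\mathbb E\bigl[1-e^{-\max_k\zeta_k/m}\bigr]\to\mathbb E\bigl[\max_k\zeta_k\bigr]=\sum_{j=1}^K\frac1j.\qquad\square
$$

### A.2 Proof of Theorem 3.1

Fix $\Phi$ as in the definition of $\le_{\rm st}$, and write $\Psi(y)=\Phi(\mathrm{top}_1(y),\dots,\mathrm{top}_K(y))$. The function $\Psi$ is symmetric and coordinatewise nondecreasing. It also does not decrease when two coordinates are moved apart with their sum fixed.

**Step 1: A game.** There are $K$ tokens at height zero, with hidden independent standard exponential strengths $\zeta_k$. A move chooses an unbroken token and a target height, possibly infinite, using only the history of play. The token rises to the smaller of its target and its strength. It breaks if its strength is below the target. Play ends at the $(D+1)$-th break or after a bounded number of moves. We claim that the final heights $y$ satisfy

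$$
\mathbb E\Psi(y)\le\mathbb E\Psi(\xi). \tag{A.1}
$$

When $d$ breaks remain, let $W$ be the expected value of $\Psi$ after independent standard exponentials are added to the $d$ highest unbroken tokens. Ties do not matter, by symmetry. Initially $W=\mathbb E\Psi(\xi)$, and $W$ is always at least $\Psi$ of the current heights. It suffices to show that no move increases $W$ in expectation.

Suppose a move tries to raise a token from $a$ to $a+\Delta$. Given the history, its remaining strength $Z$ is standard exponential.

First suppose the token is among the $d$ highest unbroken ones. If it breaks, it ends at $a+Z$, and the other $d-1$ tokens still receive exponentials. If it survives, the exponential it receives in $W$ can be taken to be $Z-\Delta$, by memorylessness. In either case it contributes the height $a+Z$, so the expectation of $W$ is unchanged.

Otherwise, let $u>a$ be the height of the $d$-th highest unbroken token. By splitting the move at height $u$, we may assume $a+\Delta\le u$. The $d-1$ highest unbroken tokens receive exponentials both before and after the move. Before the move, the moved token and the $d$-th highest contribute a pair distributed as

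$$
(a,\ u+Z).
$$

After the move, combining the cases of breaking and surviving, they contribute a pair distributed as

$$
\bigl(a+(Z\wedge\Delta),\ u+(Z-\Delta)_+\bigr).
$$

The two pairs have the same sum, and both entries of the second are at most $u+Z$. The second pair therefore gives no larger value of $\Psi$. This proves (A.1).

**Step 2: Calibration as a strategy.** Each $\Lambda_k$ is nondecreasing and left-continuous on $(-\infty,\infty]$, with limit zero at $-\infty$. We may therefore realize the independent cutoffs as $C_k=\sup\{v:\Lambda_k(v)\le\zeta_k\}$. Then $C_k\ge v$ if and only if $\Lambda_k(v)\le\zeta_k$. In particular, $\Lambda_k(C_k)\le\zeta_k$.

Take a finite grid $v_1<\dots<v_J$. At stage $j$, raise the unbroken tokens one at a time toward the targets $\Lambda_k(v_j)$. Let $v^*$ be the largest grid point not exceeding $\tau$, with $v^*=-\infty$ if there is none. At most $D$ cutoffs are below $v^*$, so all stages up to $v^*$ are completed. The final height of token $k$ is thus at least

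$$
\zeta_k\wedge\Lambda_k(v^*)\ge\Lambda_k(C_k\wedge v^*).
$$

As the grids increase to $\mathbb Q$, the right side increases to $\Lambda_k^*$. Bounded convergence and (A.1) prove the stochastic order.

**Step 3: Mean and equality.** The $j$-th largest of $D+1$ standard exponentials has mean $\sum_{d=j}^{D+1}1/d$. Hence

$$
\mathbb E[\mathrm{top}_G(\xi)]=\sum_{d=1}^{D+1}\frac{\min\{d,G\}}d=Gh.
$$

In the stated example, $\tau=C_{D+1}$. For $k\le D+1$, the variables $\Lambda_k^*=\Lambda_k(C_k)$ are independent standard exponentials. All other coordinates are zero. $\square$

### A.3 Proof of Theorem 3.2 and Remark 3.4

We first check that $\psi$ is convex. The function $e^{-\psi}$ is the survival function of $\mathrm{Beta}(r,m+1-r)$, whose density $b$ is log-concave. Thus

$$
\frac1{\psi'(u)}=\int_0^{1-u}\frac{b(u+s)}{b(u)}\,ds
$$

is nonincreasing. It follows that $\psi^{-1}$ is increasing and concave, with $\psi^{-1}(0)=0$.

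Let $\Gamma_k=\sum_{t:L_t=k}\widetilde\gamma_t$. By (3), $\Gamma_k\le1/G$ and $\sum_k\Gamma_k\le1$. Both $L_t$ and $\widetilde\gamma_t$ are predictable. Conditioning each term on $\mathcal F_{t-1}$ and then using Jensen's inequality twice gives

$$
\begin{aligned}
\mu\,\mathbb E\sum_t\widetilde\gamma_tE_t(1-\theta_t)
&=\mathbb E\sum_k\Gamma_k\psi^{-1}(\Lambda_k^*)
\le\mathbb E\,\psi^{-1}\Bigl(\sum_k\Gamma_k\Lambda_k^*\Bigr)\\
&\le\psi^{-1}\Bigl(\frac{\mathbb E[\mathrm{top}_G(\Lambda^*)]}G\Bigr)\le\psi^{-1}(h)=\mu.
\end{aligned}
$$

This proves (5).

We now use the self-consistency argument of Fischer et al. (2026). Under (4) or e-LOND, every $i\in\mathcal R_t$ satisfies $1/|\mathcal R_t|\le\alpha\widetilde\gamma_iE_i$. Therefore

$$
\sup_t\mathrm{FDP}(t)\le\alpha\sum_i\widetilde\gamma_iE_i(1-\theta_i), \tag{A.2}
$$

and (5) gives FDR control.

For sharpness, take the equality example of Theorem 3.1 and cycle through the $G$ groups with the largest $\Lambda_k^*$. With the exponential applied coordinatewise, the left side of (5) is

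$$
\frac{\mathbb E[\mathrm{top}_G(1-e^{-\xi/m})]}{G(1-e^{-h/m})}.
$$

This tends to one by dominated convergence. $\square$

## B Proofs for Section 4

### B.1 Two Indistinguishable Arrival Rules

**Lemma B.1.** Let $g\in[G]$ satisfy $p:=\pi G/g\le1$. Let $x,y>0$ and $\eta\in[0,1]$ satisfy $\mathbb P\{\mathrm{Bin}(m,p)>y\}\le\eta$. Then

$$
\mathcal P^*\le\alpha+\frac{\alpha y}x+\eta+\mathbb P\bigl\{\mathrm{Bin}(D,(1-\eta)e^{-x})<g\bigr\}. \tag{B.1}
$$

If $g=1$, then also

$$
\mathcal P^*\le\alpha+5\alpha y+\eta. \tag{B.2}
$$

*Proof.* Put $n=\lfloor y\rfloor$, $\beta=x/(n+x)$ and $\kappa=(1-\beta)^n\ge e^{-x}$, with $0^0=1$. Features take the values $\pm1$, and unflagged observations are null. We use three kinds of group:

- An *inactive* group has no flagged observations.
- In an *active sound* group, observations are flagged with probability $p$, and all flagged observations are signals.
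- An *active unsound* group has the same feature law, but each flagged observation is null with probability $\beta$.

Fix an arrival-robust procedure. In these models, deleting its unflagged selections cannot increase the FDP or change the power. So assume it selects only flagged candidates.

**The groups.** Make $g+D$ groups active and the rest inactive. Let a uniformly random set $S$ of $g$ active groups be sound and the other $D$ active groups be unsound. Fix a set $I$ of $G-g$ inactive groups.

Let $N_k$ be the number of flagged calibration observations in group $k$. Call an active group *light* if $N_k\le n$. Mark every light sound group. Independently mark each light unsound group that has no flagged null with probability $(1-\beta)^{n-N_k}$. Given $S$ and the calibration features, each light unsound group is then marked with probability exactly $\kappa$.

Let $\mathcal M$ be the marked set, $S_0=S\cap\mathcal M$ and $S_1=S\setminus\mathcal M$. Let $\mathcal O$ consist of the calibration data, $\mathcal M$ and $S_1$. In the joint probability of $(\mathcal O,S_0)$, the responses and marks of the groups in $\mathcal M$ contribute the factor $\kappa^{|\mathcal M|-|S_0|}$. No other factor depends on $S_0$. Hence, given $\mathcal O$, the set $S_0$ is uniform among the subsets of $\mathcal M$ of size $g-|S_1|$.

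**The two rules.** The event $\mathcal E=\{|\mathcal M|\ge2|S_0|\}$ is determined by $\mathcal O$. On $\mathcal E$, let $S_0'$ be a uniform subset of $\mathcal M\setminus S_0$ of size $|S_0|$. Otherwise let $S_0'=S_0$. Given $\mathcal O$, the sets $S_0'$ and $S_0$ have the same law.

Rule 1 cycles through $S_0\cup S_1\cup I$, and Rule 2 cycles through $S_0'\cup S_1\cup I$, both in increasing order of labels. Rule 1 gives a mixture of benchmark instances. Rule 2 satisfies Assumptions A and B. All active groups share one feature law, so $\mathcal O$, the labels and features of the stream, and $\mathcal R_T$ have the same joint law under the two rules.

**The comparison.** Let $N$ be the number of flagged candidates, and let $R$ be the number of selected candidates from marked groups. Under Rule 2, on $\mathcal E$, each of these $R$ candidates is conditionally null with probability $\beta$. Since $|\mathcal R_T|\le N$, FDR control gives

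$$
\beta\,\mathbb E\Bigl[\frac{R\,\mathbf 1_{\mathcal E}}{N\vee1}\Bigr]\le\alpha.
$$

Under Rule 1, the signals are exactly the flagged candidates. Given $S$, the stream is independent of the calibration data, so the expected fraction of signals coming from $S_1$ is at most $\eta$. The power under Rule 1 is therefore at most $\alpha/\beta+\eta+\mathbb P(\mathcal E^c)$.

Finally, $1/\beta\le1+y/x$. The variable $|\mathcal M\setminus S_0|$ is binomial with $D$ trials and success probability at least $(1-\eta)e^{-x}$, and it is below $g$ on $\mathcal E^c$. This proves (B.1).

**The case $g=1$.** Take $x=1$. Use a single active group, and visit it together with $G-1$ inactive groups. Compare the model in which it is sound with the model in which it is unsound. Every observable outcome in which it is light is at least $\kappa$ times as likely in the unsound model as in the sound one. The FDR in the unsound model equals $\beta\,\mathbb P(\mathcal R_T\ne\emptyset)$. The power in the sound model is therefore at most $\alpha/(\beta\kappa)+\eta$.

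If $n=0$, then $1/(\beta\kappa)=1$. If $n\ge1$, then $1/(\beta\kappa)\le e(n+1)\le1+5n$. This proves (B.2). $\square$

### B.2 Proof of Theorem 4.1

**Achievability.** Let $q=\min\{1,(1-\varepsilon)\lambda\}$. With probability $q$, run ARHS with $r=1$, $\gamma_t=1/T$ and level $\alpha/q$. Otherwise select nothing. Theorem 3.2 gives $\mathbb E[\sup_t\mathrm{FDP}(t)]\le\alpha$.

In a benchmark instance, every sound group has $C_k\ge0$, so $\tau\ge0$. Every signal thus has $E_t\ge m/h$ and $\widetilde\gamma_t=1/T$. When ARHS is run, it selects all signals if their number is at least $qhT/(\alpha m)$, which is at most $(1-\varepsilon)\pi T$. The number of signals is a sum of independent Bernoulli variables with mean at least $\pi T$. Chebyshev's inequality gives the stated bound.

**Impossibility.** Let $\eta=\lambda^{1/3}$. We may assume $\eta\le1/100$. In Lemma B.1 take $y=mp/\eta$, which Markov's inequality permits. For any $g$, using $\alpha m\ge1$,

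$$
\alpha y=\eta^2\,\frac{Gh}g,\qquad p\le\eta^3\,\frac{Gh}g,\qquad Gh\le D+1.
$$

If $D<16/\eta$, take $g=1$. Then $Gh\le17/\eta$ and $p<1$, and (B.2) gives $\mathcal P^*\le\alpha+86\eta$.

If $D\ge16/\eta$, take

$$
g=\min\{G,\lfloor D/16\rfloor\},\qquad \nu=\max\{2g,1/\eta\},\qquad x=\log\frac D{2\nu}\ge\log4.
$$

The binomial variable in (B.1) has mean at least $\nu\ge2g$. By Chebyshev's inequality, the last term of (B.1) is at most $4/\nu\le4\eta$.

We claim that $p\le1$ and $Gh/(gx)\le1/\eta$. If $g<G$, both follow from $Gh\le D+1\le32g$. If $g=G$, then $p=\pi$ and

$$
h\le1+\log(2D/G)\le1+x+\log(4/\eta),
$$

so $h/x\le2+\log(4/\eta)\le1/\eta$. Hence $\alpha y/x\le\eta$, and (B.1) gives $\mathcal P^*\le\alpha+6\eta$. $\square$

### B.3 Proof of Theorem 4.2

Write $\omega=\omega(D/G)$. By passing to subsequences, we may assume that $D/G\to\rho\in[0,\infty]$ and $\alpha\pi m/\omega\to\lambda_0\in[0,\infty]$.

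**Step 1: Impossibility.** We show that $\limsup(\mathcal P^*-\alpha)\le\min\{1,\lambda_0\}$. This is trivial if $\lambda_0\ge1$. If $\lambda_0=0$, it follows from Theorem 4.1 and $h\ge\omega$. Otherwise fix $\varepsilon\in(0,1-\lambda_0)$ and apply (B.1) with $y=(1+\varepsilon)mp$ and the following choices.

- If $\rho\le e$, take $x=1$ and $g=\lfloor(1-\varepsilon)D/e\rfloor$. Eventually $1\le g\le G$. Since $G\omega\sim D/e$, we have $\alpha mp\to\lambda_0/(1-\varepsilon)<1$, so eventually $p<1$.
- If $\rho>e$, take $x=(1-\varepsilon)\log(D/G)$ and $g=G$, so that $p=\pi$.

In both cases $\alpha mp/x\to\lambda_0/(1-\varepsilon)$. By assumption, $\alpha\to0$ or $x\to\infty$, so $mp\to\infty$. Chebyshev's inequality then allows $\eta=1/(\varepsilon^2mp)\to0$.

In both cases we also have $De^{-x}\to\infty$ and $\liminf De^{-x}/g>1$, so the last term of (B.1) tends to zero. Therefore

$$
\limsup(\mathcal P^*-\alpha)\le\frac{1+\varepsilon}{1-\varepsilon}\lambda_0.
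$$

Let $\varepsilon\downarrow0$.

It remains to prove achievability. If $\rho=\infty$, then $h/\omega\to1$ and Theorem 4.1 suffices. From now on $\rho<\infty$. Then $\alpha\to0$, and so $m\to\infty$.

**Step 2: An estimator.** Put

$$
\ell=\max\{0,\log\rho-1\},\qquad \phi(x)=(x-\ell)_+e^{\ell+1-x}\in[0,1],\qquad\phi(\infty)=0.
$$

Then $G\ell+De^{-\ell-1}\sim G\omega$, and $G\omega$ has the same order as $D$.

Condition on arbitrary laws and take $r=1$. Let $s_k$ be the number of flagged null calibration observations in group $k$, and let $x_k=\Lambda_k(0)$. Then $s_k\sim\mathrm{Bin}(m,1-e^{-x_k/m})$ and $\mathbb P(s_k=0)=e^{-x_k}$.

Fix $\varepsilon\in(0,1)$. We construct a finitely supported function $f$ with $f(0)=0$ such that, for all large $m$ and all laws,

$$
|\mathbb Ef(s_k)-\phi(x_k)|\le\varepsilon\,\mathbb P(s_k\ge1). \tag{B.3}
$$

The functions $(1+x)x^je^{-x}$, $j\ge0$, have dense span in $C_0[0,\infty)$. Indeed, suppose a finite signed measure $\sigma$ annihilates them. The Laplace transform of $(1+x)\,\sigma(dx)$ is analytic on the right half-plane, and all its derivatives vanish at 1. Hence $\sigma=0$, and the Hahn–Banach theorem gives density.

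Approximate $(1+x)\phi(x)/x\in C_0[0,\infty)$ within $\varepsilon/2$ by an element of this span, and multiply by $x/(1+x)$. This yields $J$ and $f(1),\dots,f(J)$ with

$$
\Bigl|\sum_{j=1}^Jf(j)\frac{x^je^{-x}}{j!}-\phi(x)\Bigr|\le\frac\varepsilon2\cdot\frac x{1+x}\le\frac\varepsilon2(1-e^{-x})\qquad(x\ge0).
$$

Set $f=0$ elsewhere. This gives (B.3) for Poisson counts, with $\varepsilon/2$ in place of $\varepsilon$.

To pass to binomial counts, throw a $\mathrm{Poisson}(x_k)$ number of balls uniformly into $m$ cells. The number of occupied cells has the law of $s_k$. The function $f$ takes the same value on the number of balls and on the number of occupied cells, unless two of the first $J+1$ balls share a cell. This has probability at most $\binom{J+1}2(1-e^{-x_k})/m$, so (B.3) holds for large $m$. If $x_k=\infty$, its left side is zero once $m>J$.

**Step 3: The refined procedure.** Define the calibration event

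$$
\mathcal B=\Bigl\{\#\{k:s_k\ge1\}\le D,\quad\sum_kf(s_k)\le(1+2\varepsilon)D\Bigr\}.
$$

Use (3) and (4) with $\gamma_t=1/T$ and

$$
E_t=\frac m{(1+6\varepsilon)\omega}\,\mathbf 1_{\mathcal B}\,\mathbf 1\{s_{L_t}=0,\ X_t<0\}.
$$

Let $U=\mathrm{top}_G\bigl((x_k\mathbf 1\{s_k=0\})_k\bigr)$, with $\infty\cdot0=0$. Since $mF_k(0)\le x_k$, conditioning as in Appendix A.3 shows that (5) holds for every arrival rule provided that

$$
\mathbb E[U\mathbf 1_{\mathcal B}]\le(1+6\varepsilon)G\omega. \tag{B.4}
$$

We verify (B.4) far enough along the sequence, uniformly over the laws.

First suppose $\sum_k\phi(x_k)\le(1+5\varepsilon)D$. We have $U\le G\ell+\sum_k(x_k-\ell)_+\mathbf 1\{s_k=0\}$, and hence

$$
\mathbb EU\le G\ell+e^{-\ell-1}\sum_k\phi(x_k)\le(1+5\varepsilon+o(1))\,G\omega.
$$

Now suppose $\sum_k\phi(x_k)>(1+5\varepsilon)D$, and put $\bar D=\sum_k\mathbb P(s_k\ge1)$. If $\bar D>2D$, Chebyshev's inequality shows that the first condition in $\mathcal B$ has probability at most $2/D$. If $\bar D\le2D$, then by (B.3) the sum $\sum_kf(s_k)$ has mean at least $(1+3\varepsilon)D$, and its variance is at most $2D\|f\|_\infty^2$. In both cases $\mathbb P(\mathcal B)=O(1/D)$.

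On $\mathcal B$ we have $\tau\ge0$, so $U\le\mathrm{top}_K(\Lambda^*)$. By Theorem 3.1, the latter has second moment at most $(D+1)(D+2)$. The Cauchy–Schwarz inequality gives $\mathbb E[U\mathbf 1_{\mathcal B}]=O(\sqrt D)=o(G\omega)$. This proves (B.4), and (A.2) gives FDR control at every level.

**Step 4: Power.** In a benchmark instance, at most $D$ of the $x_k$ are nonzero, so the first condition in $\mathcal B$ holds almost surely. By (B.3), the sum $\sum_kf(s_k)$ has mean at most $(1+\varepsilon)D$, and its variance is at most $D\|f\|_\infty^2$. Thus $\mathbb P(\mathcal B)\to1$ uniformly over instances.

On $\mathcal B$, every signal receives evidence $m/((1+6\varepsilon)\omega)$. The coin-flip argument of Appendix B.2 now gives

$$
\liminf\mathcal P^*\ge\min\Bigl\{1,\frac{1-\varepsilon}{1+6\varepsilon}\lambda_0\Bigr\}.
$$

Let $\varepsilon\downarrow0$. $\square$

### B.4 Proof of Remark 4.3

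In Lemma B.1, relabel the groups uniformly at random and choose the visited inactive groups uniformly. The groups are then exchangeable. The proof is unchanged once the active set and $I$ are included in $\mathcal O$.

The arrival rules still use the kind of each group. To make this a function of the calibration data, fix a partition of $[3K]$ into three sets of size $K$, one for each kind. Give group $k$ a tag $\iota_k$, drawn without replacement from the set for its kind, and replace its feature values $\pm1$ by $\pm\iota_k$. For every fixed partition, the groups remain exchangeable and the rules can read the kinds from the calibration data. FDR control therefore applies.

Now average over a uniformly random partition. The tags become a uniformly random injection of $[K]$ into $[3K]$, independent of the original experiment. They act only as extra randomization for the procedure, so the proof of Lemma B.1 applies. $\square$

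## C Proof for the Extension

### C.1 Proof of Proposition 5.1

The proof of the inequality in Theorem 3.1 uses only the independence of the cutoffs and the identity $\Lambda_k(v)=-\log\mathbb P(C_k\ge v)$. It therefore allows unequal sizes. For $r=1$ we have $m_kF_k\le\Lambda_k$.

Let $\Lambda^*_{(1)}\ge\dots\ge\Lambda^*_{(K)}$ be the sorted coordinates, and put $w_{K+1}=0$. Conditioning as in Appendix A.3 and using the rearrangement inequality,

$$
h_w\,\mathbb E\sum_t\widetilde\gamma_tE_t(1-\theta_t)\le\mathbb E\sum_{j=1}^Kw_j\Lambda^*_{(j)}=\sum_{j=1}^K(w_j-w_{j+1})\,\mathbb E[\mathrm{top}_j(\Lambda^*)].
$$

By Theorem 3.1, the right side is at most $\sum_{j=1}^{D+1}w_j\sum_{d=j}^{D+1}1/d=h_w$. This proves (5), and (A.2) completes the proof. $\square$
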